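\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exam}[thm]{Example}
\newtheorem{quest}[thm]{Question}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\dist}{dist}

\title{The Stability Sets of Mann Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
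\maketitle

\begin{abstract}
We determine all subsets of the complex plane that are stability sets of regular Mann iterations of linear maps. They are the sets that are symmetric about the real axis, contain the open unit disk, avoid $[1,\infty)$, and are countable intersections of countable unions of polynomially convex compact sets. Each is realized by weights for which the stability of every matrix is decided by its spectrum. For open sets the last condition is automatic and regularity need not be assumed. This answers a question of Epperlein and Wirth. Within the class of N\"orlund weights we realize every such open set that contains a disk of radius larger than one about the origin, slit along $[1,\infty)$. Finally, the weight sequences that have an open region of stability do not form a Borel set, even within the N\"orlund class.
\end{abstract}

\section{Introduction}

An iteration that fails to converge can often be repaired by averaging. In the scheme of Mann \cite{Man53} the map is applied to a prescribed convex combination of all previous iterates. For a matrix $A\in\bbC^{d\times d}$ this reads
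\begin{equation}
y_{k+1}=A\sum_{\ell=0}^k\pi^k_\ell y_\ell,\qquad \pi^k_\ell\geq0,\quad\sum_{\ell=0}^k\pi^k_\ell=1. \tag{M}\label{eq:M}
\end{equation}
The weights $\pi$ are called \emph{regular} if $\pi^k_\ell\to0$ as $k\to\infty$ for each $\ell$. A natural subclass of \eqref{eq:M} is obtained when the relative weight of an iterate depends only on its age,
\begin{equation}
W_ky_k=A\sum_{j=1}^k w_jy_{k-j},\qquad w_1>0,\quad w_j\geq0,\quad W_k=\sum_{j=1}^kw_j. \tag{N}\label{eq:N}
\end{equation}
As in summability theory, we then speak of \emph{N\"orlund weights}.

For the familiar schemes, all solutions tend to zero exactly when the spectrum of $A$ lies in a certain open region. This region is a disk for constant damping and the half-plane $\real a<1$ for the arithmetic mean of the whole past. Epperlein and Wirth \cite{EW26} computed it for moving averages of every window width and proved that it is again convex. They also found weights for which no such region exists. They then asked \cite[Questions 12.1 and 12.2]{EW26} which weights have an open region of stability, which sets arise as stability sets, and whether these are always convex. They proposed \eqref{eq:N} as the natural setting for these problems.

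Our main result, Theorem~\ref{thm:main}, is that $S\subseteq\bbC$ is the stability set of a regular Mann iteration if and only if
\begin{enumerate}
\item[(S1)] $S$ is symmetric about the real axis, contains the open unit disk and is disjoint from $[1,\infty)$;
\item[(S2)] $S$ is a countable intersection of countable unions of compact sets with connected complement.
\end{enumerate}
The weights can always be chosen so that a matrix of any size is stable exactly when its spectrum lies in $S$. Weights that are not regular fail to stabilize even a single positive number, and we do not classify their stability sets. These sets are never open, so the open regions of stability of arbitrary Mann iterations are precisely the open sets satisfying (S1). In particular a region of stability may have infinitely many components and infinitely many holes.

Most of this freedom survives in the class \eqref{eq:N}. By Theorem~\ref{thm:norlund}, an open set satisfying (S1) is the region of stability of N\"orlund weights as soon as it contains $\{|a|<R\}\setminus[1,\infty)$ for some $R>1$. The same construction shows in Theorem~\ref{thm:borel} that having an open region of stability is not a Borel property of the weights. Thus the first question of \cite{EW26} has no answer in terms of countably many conditions on limits, sums and suprema of the weights.

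Mann iteration of linear maps was studied early on by Outlaw and Groetsch \cite{OG69} and by Dotson \cite{Dot70}. Spectral criteria for damped iteration are given in \cite{BFBG18}. Finite windows with nonuniform weights also occur in delayed feedback control, see \cite{DHKS15} and the references there. It is shown in \cite{OG69} that \eqref{eq:M} amounts to a summability method applied to the powers of $A$. Our problem is therefore related to the summation of the geometric series on prescribed sets, which was studied by Luh and Trautner \cite{LT76}. Closest to our methods are the work of Nussbaum and Walsh \cite{NW98} on approximation by polynomials with nonnegative coefficients, and that of Al-Shutnawi, Liu and Ma \cite{ALM17}. The latter identifies the countable unions in (S2) with the convergence sets of power series with holomorphic coefficients.

Polynomial approximation alone does not solve our problem. A Mann iteration raises the degree by at most one in each step, and every intermediate result is itself an iterate that has to tend to zero. The central step is therefore an approximation lemma in which the intermediate results are bounded independently of the accuracy.

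After the notation in Section~\ref{sec:notation}, we state the classification and prove its necessity in Section~\ref{sec:sets}. Section~\ref{sec:approx} contains the approximation lemma, and Section~\ref{sec:prescribe} the construction of the weights. Sections~\ref{sec:thin} and~\ref{sec:norlund} treat N\"orlund weights by an independent method, and Section~\ref{sec:borel} rules out a Borel criterion. Open problems are listed in Section~\ref{sec:conclusion}. Two auxiliary lemmas are proved in Appendix~\ref{sec:aux}.

\section{Notation}\label{sec:notation}

We write $\bbN=\{1,2,\dots\}$, $B_r(z)$ for the open disk of radius $r$ about $z$, $\bbD=B_1(0)$ and
\[
\Omega=\{z\in\bbC : |z|>1\}\setminus(1,\infty).
\]
The mirror image of $K\subseteq\bbC$ in the real axis is $K^*$. A set is \emph{symmetric} if $K=K^*$, and a function is symmetric if $h(\bar z)=\overline{h(z)}$. By $\calP$ we denote the polynomials with nonnegative coefficients and zero constant term.

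A compact set $K\subseteq\bbC$ is \emph{polynomially convex} if its complement is connected. The \emph{hull} of $K$ is obtained by adding the bounded components of the complement; its boundary lies in $K$. Polynomial convexity is preserved by intersections and by finite disjoint unions, and a polynomially convex set has a basis of polynomially convex neighborhoods. A countable union of polynomially convex compact sets is called \emph{$\sigma$-convex}. Such a union can always be taken to be increasing \cite[Theorem 3.13]{ALM17}. We call $K$ \emph{admissible} if it is a symmetric, polynomially convex, compact subset of $\Omega$.

For $p$ holomorphic near a compact set $H$ put
\[
\norm{p}_{H,m}=\max_{z\in H}\sum_{j=0}^m\frac{|p^{(j)}(z)|}{j!},
\]
with value $0$ if $H$ is empty. This seminorm is submultiplicative. By the Jordan normal form, for every $A\in\bbC^{d\times d}$ there is $C_A$ such that all polynomials $p$ satisfy
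\begin{equation}\label{eq:calculus}
\norm{p(A)}\leq C_A\norm{p}_{H,m}\qquad\text{whenever }\sigma(A)\subseteq H\text{ and }m\geq d.
\end{equation}

\section{Stability Sets}\label{sec:sets}

We use the notion of stability from \cite{EW26}. A \emph{solution started at time $k_0$} has arbitrary values $y_0,\dots,y_{k_0}$ and satisfies \eqref{eq:M} for $k\geq k_0$.

\begin{defn}
A matrix $A$ is \emph{stable} for $\pi$ if every solution, started at any time, tends to $0$. The \emph{stability set} $\calS(\pi)$ is the set of stable scalars $a\in\bbC$. We call $\pi$ \emph{spectral} if a square matrix $A$ is stable exactly when $\sigma(A)\subseteq\calS(\pi)$. If in addition $\calS(\pi)$ is open, we call it the \emph{open region of stability} of $\pi$.
\end{defn}

\begin{prop}[Necessary conditions]\label{prop:necessary}
Let $\pi$ be any Mann weights.
\begin{enumerate}[(a)]
\item If $A$ is stable, then $\sigma(A)\subseteq\calS(\pi)$.
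\item $\calS(\pi)$ is symmetric, contains $0$, avoids $[1,\infty)$ and satisfies \textup{(S2)}.
\item If $\pi$ is regular, then every $A$ with $\sigma(A)\subseteq\bbD$ is stable.
\item If $\calS(\pi)$ contains a positive number, then $\pi$ is regular.
\end{enumerate}
\end{prop}
\begin{proof}
For (a) restrict to an eigenvector. In (b), symmetry and $0\in\calS(\pi)$ are clear, and for $a\geq1$ the solution started at time $0$ with $y_0=1$ satisfies $y_k\geq1$. Every scalar solution is a finite linear combination of the countably many solutions whose initial data form a standard basis vector. Denote these by $(p_{i,k}(a))_k$, $i\in\bbN$. Each $p_{i,k}$ is a polynomial, and
\[
\calS(\pi)=\bigcap_{i,j\in\bbN}\ \bigcup_{n\in\bbN}\{a : |a|\leq n,\ |p_{i,k}(a)|\leq1/j\text{ for all }k\geq n\}.
\]
The sets in braces are polynomially convex by the maximum principle.

For (c) choose a norm with $\norm A<1$. Every solution is then bounded, and regularity gives $\limsup\norm{y_k}\leq\norm A\limsup\norm{y_k}$. For (d) let $a>0$ be stable and start at time $\ell$ with $(0,\dots,0,1)$. Then $y_{k+1}\geq a\pi^k_\ell$ for $k\geq\ell$, so $\pi^k_\ell\to0$.
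\end{proof}

There are no further restrictions.

\begin{thm}[Classification of stability sets]\label{thm:main}
For $S\subseteq\bbC$ the following are equivalent:
\begin{enumerate}[(i)]
\item $S=\calS(\pi)$ for some regular weights $\pi$.
\item $S=\calS(\pi)$ for some regular and spectral weights $\pi$.
\item $S$ satisfies \textup{(S1)} and \textup{(S2)}.
\end{enumerate}
\end{thm}

By Proposition~\ref{prop:necessary} it remains to show that (iii) implies (ii), which we do in Section~\ref{sec:prescribe}. Every open set is a countable union of closed disks, so every $G_\delta$ set satisfies (S2). An open stability set contains a neighborhood of $0$, which forces regularity. Hence we obtain:

\begin{cor}[Classification of open regions]\label{cor:open}
An open set is the region of stability of a Mann iteration if and only if it satisfies \textup{(S1)}.
\end{cor}

\begin{exam}
\begin{enumerate}[(i)]
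\item The sets $\bbC\setminus[1,\infty)$, $\bbC\setminus([1,\infty)\cup\{-1\})$ and $\bbD\cup B_1(5\iu)\cup B_1(-5\iu)$ are open regions of stability.
\item There is an $F_\sigma$ set that satisfies \textup{(S1)} and is not a stability set.
\item Convexity already fails for the window $y_k=\frac16A(5y_{k-1}+y_{k-6})$.
\end{enumerate}
\end{exam}
\begin{proof}
Part (i) follows from the corollary. For (ii) let $X\subseteq B_1(3\iu)$ be a countable union of Sierpi\'nski triangles such that every disk in $B_1(3\iu)$ contains one of them. By Baire's theorem, a $\sigma$-convex set that contains a Sierpi\'nski triangle contains one of its holes, compare \cite[Example 3.11]{ALM17}. So a set that contains $X$ and satisfies (S2) is comeager in $B_1(3\iu)$. Since $X$ is meager, $\bbD\cup X\cup X^*$ violates (S2).

In (iii), $a$ is stable if and only if $1-a\varphi$ has no zero in $\overline\bbD$, where $\varphi(z)=(5z+z^6)/6$. For $a=1$ the only such zero is the simple zero $z=1$. For $a=1+\iu t$ it moves to $e^s$ with $s=-\frac{6}{11}\iu t+\frac{12}{1331}t^2+O(t^3)$. Thus $1\pm\iu t$ are stable for small $t>0$, and their midpoint is not.
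\end{proof}

\section{Approximation by Averaging}\label{sec:approx}

We begin with a Runge theorem for nonnegative coefficients. Results of this type are due to Nussbaum and Walsh \cite{NW98}. We also need the sum of the coefficients to be small, and include a proof.

\begin{lem}[Runge approximation with small mass]\label{lem:runge}
Let $K$ be admissible, let $h$ be symmetric and holomorphic near $K$, and let $\eps>0$. There is $q\in\calP$ with $q(1)<\eps$ and $|q-h|<\eps$ on $K$.
\end{lem}
\begin{proof}
Replacing $h$ by $h(z)/z$, we may allow a nonnegative constant term. Suppose that $(h,0)$ is not in the closure of the cone of pairs $(q|_K,q(1))$ in the real Banach space $C(K,\bbC)\times\bbR$. By the Hahn--Banach theorem there are a complex measure $\mu$ on $K$ and $c\in\bbR$ with
\[
\real\int h\,d\mu<0,\qquad \real\int z^n\,d\mu+c\geq0\quad(n\geq0).
\]
Replace $\mu(E)$ by $\frac12(\mu(E)+\overline{\mu(E^*)})$. This makes these integrals real and keeps their real parts. Put $m_n=\int z^nd\mu$. Near $x=0$,
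\[
\sum_{n\geq0}(m_n+c)x^n=\int\frac{d\mu(z)}{1-zx}+\frac c{1-x}.
\]
The coefficients are nonnegative and the right side is holomorphic near $[0,1)$. By Pringsheim's theorem the radius of convergence is at least $1$. Hence $\sum m_n\zeta^{-n-1}$ converges for $|\zeta|>1$. It agrees with $\int(\zeta-z)^{-1}d\mu(z)$ on the connected set $\bbC\setminus(\overline\bbD\cup K)$. Together the two functions define an entire function that vanishes at infinity. So all $m_n$ are zero, and Runge's theorem gives $\int h\,d\mu=0$, a contradiction.
\end{proof}

Next we formalize a finite piece of a Mann iteration. The variable $z$ stands for the matrix, and the symbols $u,v$ stand for two earlier iterates.

\begin{defn}
A \emph{program} is a finite sequence of \emph{terms}
\[
x_t=z\Bigl(\alpha_tu+\beta_tv+\sum_{s<t}\gamma_{t,s}x_s\Bigr),
\]
where the numbers $\alpha_t,\beta_t,\gamma_{t,s}$ are nonnegative and, for each $t$, have sum at most $1$. Its \emph{leak} is $\max_t(\alpha_t+\beta_t)$. An \emph{output} is a combination of the terms with nonnegative coefficients of sum at most $1$.
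\end{defn}

Terms and outputs have the form $p(z)u+q(z)v$, and bounds on them refer to the polynomials $p$ and $q$. We use three operations.
\begin{enumerate}
\item[(P1)] Programs can be concatenated. A combination of outputs with nonnegative coefficients of sum at most $1$ is an output.
\item[(P2)] Let $y$ be an output and let $R$ have nonnegative coefficients with $R(1)\leq1$. After appending the terms $zy,\dots,z^{\deg R}y$, the product $Ry$ is an output.
\item[(P3)] Let $R\in\calP$ with $R(1)\leq\frac12$ and let $c_0,\dots,c_J$ be outputs. Horner's rule $s_J=c_J/2$, $s_j=Rs_{j+1}+c_j/2$ makes $s_0=\frac12\sum_jR^jc_j$ an output. On a bounded set where $|R|\leq\frac12$, the appended terms are at most $C\max_j|c_j|$, with $C$ independent of $J$.
\end{enumerate}

The point of the next lemma is that $C$ does not depend on $\eta$.

\begin{lem}[Approximation with bounded intermediate terms]\label{lem:synthesis}
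Let $K$ be admissible and let $U\subseteq\Omega$ be a symmetric open neighborhood of $K$. There are $C>0$ and bounded open sets $V\supseteq K$ and $V_0\supseteq\overline\bbD$ with the following property. Let $h$ be symmetric and holomorphic on $U$ with $|h|\leq\delta\leq1/C$, and let $\eta>0$. Then there is a program in the input $u$ alone such that
\begin{enumerate}[(a)]
\item its leak is at most $C\delta$ and its terms are bounded by $C\delta$ on $V\cup V_0$;
\item it has an output $p(z)u$ with $|p-h|\leq\eta$ on $V$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose an admissible $K_1\subseteq U$ whose interior $V$ contains $K$.

We first produce a minus sign. The solution of $B=1+xB^3$ with $B(0)=1$ is the series $B(x)=\sum b_jx^j$ with $b_j=\frac1{2j+1}\binom{3j}j\in[0,8^j]$, see \cite[Section 5.4]{GKP94}. For $x=t^2+t^3$ the number $-1/t$ solves the same equation. By the uniqueness in the implicit function theorem,
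\begin{equation}\label{eq:minus}
-1=t\,B(t^2+t^3)\qquad\text{for $t$ near $-1$.}
\end{equation}
By Lemma~\ref{lem:runge} choose $q\in\calP$ with $q(1)\leq1$ so small, and with $q$ so close to $-1$ on $K_1$, that \eqref{eq:minus} holds for $t\in q(K_1)$ and that $R=R_0:=8(q^2+q^3)$ satisfies
\begin{equation}\label{eq:half}
R(1)<\tfrac12,\qquad |R|<\tfrac12\text{ on }K_1.
\end{equation}
Then $N_J=q\sum_{j\leq J}8^{-j}b_jR_0^j$ tends to $-1$ uniformly on $K_1$. By (P3) and (P2), if $y$ is an output, then $N_Jy/2$ can be made an output.

Now we expand $h$ in powers of polynomials, in the manner of the classical Jacobi series. Let $\Gamma\subseteq U\setminus K_1$ be a polygonal cycle for which Cauchy's formula holds on $K_1$. For $\zeta\in\Gamma$ the set $K_1\cup\{\zeta,\bar\zeta\}$ is admissible, so Lemma~\ref{lem:runge} gives $R\in\calP$ with \eqref{eq:half} and $|R(\zeta)|>1$. Hence we can cut $\Gamma$ into arcs $\Gamma_1,\dots,\Gamma_s$ and find $R_1,\dots,R_s\in\calP$ satisfying \eqref{eq:half} and $|R_i|>1$ on $\Gamma_i$. For $\zeta\in\Gamma_i$ and $z\in K_1$,
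\[
\frac1{\zeta-z}=\frac{R_i(\zeta)-R_i(z)}{\zeta-z}\sum_{j\geq0}\frac{R_i(z)^j}{R_i(\zeta)^{j+1}}.
\]
Cauchy's formula for $h(z)/z$ therefore gives, uniformly on $K_1$,
\[
h(z)=C_1\delta z\sum_{i=1}^s\sum_{j\geq0}r_{ij}(z)R_i(z)^j.
\]
Here $C_1$ is independent of $h$ and $\delta$, and $r_{ij}$ is a polynomial of degree less than $\deg R_i$ whose coefficients have absolute sum at most $1$. By symmetry we may replace these coefficients by their real parts. Write $r_{ij}=r_{ij}^+-r_{ij}^-$ with nonnegative coefficients and $r_{ij}^+(1)+r_{ij}^-(1)\leq1$.

The program starts with the term $y=4sC_1\delta zu$ and does not use $u$ again. We make $N_Jy/2$ an output, and then $c_{ij}=(r_{ij}^++N_Jr_{ij}^-)y/2$ for $j\leq J$. Applying (P3) for each $i$ and averaging over $i$ gives the output
\[
\frac1{2s}\sum_{i=1}^s\sum_{j\leq J}R_i^jc_{ij}=C_1\delta z\sum_{i=1}^s\sum_{j\leq J}(r_{ij}^++N_Jr_{ij}^-)R_i^j\,u.
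\]
This proves (b) for large $J$. Let $V_0\supseteq\overline\bbD$ be a disk on which $|R_i|\leq\frac12$ for $0\leq i\leq s$. The bounds in (P3) do not depend on $J$, and (P2) is otherwise used only with bounded degrees. This proves (a).
\end{proof}

\section{Prescribing the Stability Set}\label{sec:prescribe}

We exhaust $Q=\bbC\setminus(\bbD\cup[1,\infty))$ by the increasing polynomially convex sets $Q_m=Q_m'\cup Q_m''$, where
\[
Q_m''=\{e^{\iu\theta} : \tfrac1m\leq\theta\leq2\pi-\tfrac1m\},\qquad Q_m'=\{rz : 1+\tfrac1m\leq r\leq m+2,\ z\in Q_m''\}.
\]
The set $Q_m'$ is admissible. From now on we write terms and outputs as
\[
P(z)\frac{u+v}2+\Delta(z)\frac{u-v}2 .
\]
The following programs respond to the difference of their inputs at a given point, and hardly respond at all when the inputs agree. This second property will allow us to form countable intersections.

\begin{prop}[Tests]\label{prop:tests}
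Let $H\subseteq Q_m$ be compact, symmetric and polynomially convex, and let $a\in Q_m\setminus H$. There is a program with leak at most $1/m$ such that all terms satisfy
\begin{equation}\label{eq:test}
\norm P_{Q_m,m}\leq1/m,\qquad\norm\Delta_{H,m}\leq1/m,
\end{equation}
and some term satisfies $|\Delta(a)|>1/30$.
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:synthesis} to $K=Q_m'$ and a neighborhood $U$ with compact closure in $\Omega$. Let $h_1,h_2$ be symmetric holomorphic functions on $U$ bounded by a small $\delta$. Use the lemma for $h_1+h_2$ with input $u$ and for $h_1-h_2$ with input $v$, and average the outputs. This gives a program whose leak and whose terms on $V\cup V_0$ are $O(\delta)$, and which has an output $x_0$ with
\begin{equation}\label{eq:seed}
|P_0-h_1|\leq\eta,\qquad|\Delta_0-h_2|\leq\eta\qquad\text{on }V.
\end{equation}
By Cauchy's estimates its terms satisfy \eqref{eq:test} when $\delta$ is small, whatever the value of $\eta$.

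\emph{The case $|a|>1$.} By Lemma~\ref{lem:runge} there is $R\in\calP$ with $R(1)<1$, $|R|<1$ on $H\cap Q_m'$ and $|R(a)|>1$. Then $|R|\leq1$ on a neighborhood $V_1\subseteq V\cup V_0$ of $H\cup\overline\bbD$. Take $h_1=0$ and $h_2=\delta$. Using (P2), append the terms $z^eR^jx_0$ for $1\leq e\leq\deg R$ and $0\leq j\leq N$. They are $O(\delta)$ on $V_1$, uniformly in $N$ and $\eta$. Fix $\delta$ so small that this gives the bound for $\Delta$ on $H$ and the bound for $P$ on $Q_m''$. Next fix $N$ with $\delta|R(a)|^N\geq2$. Finally choose $\eta\leq\delta/2$ so small that \eqref{eq:seed} gives the bound for $P$ on $Q_m'$. The term $zR^Nx_0$ has $|\Delta(a)|\geq1$.

\emph{The case $|a|=1$.} No program amplifies at such a point, so we accumulate small contributions by resonance. For large $N$ put
\[
T=2mN,\qquad\rho=1-\frac1N,\qquad b_t=\frac{\binom tm}{N\binom Tm},\qquad c_t=\real a^t.
\]
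Starting from the output $x_0$, append the terms
\[
x_{t+1}=z\Bigl(\rho x_t+b_t\frac{1+c_t}2u+b_t\frac{1-c_t}2v\Bigr),\qquad0\leq t<T.
\]
This is allowed because $b_t\leq1/N$, and the new terms have leak at most $1/N$. They satisfy
\begin{equation}\label{eq:resonance}
P_{t+1}=\rho zP_t+zb_t,\qquad\Delta_{t+1}=\rho z\Delta_t+zb_tc_t.
\end{equation}
These recursions are unstable for $z\in Q_m'$, so $x_0$ has to be chosen very close to a small solution.

The sequence $z\lambda^t/(\lambda-\rho z)$ solves $X_{t+1}=\rho zX_t+z\lambda^t$. Applying $\frac{\lambda^m}{m!}\partial_\lambda^m$ shows that
\[
X_t^\lambda(z)=\frac z{N\binom Tm}\sum_{j=0}^m\binom t{m-j}\frac{(-1)^j\lambda^{t+j}}{(\lambda-\rho z)^{j+1}}
\]
solves $X_{t+1}=\rho zX_t+zb_t\lambda^t$. For $|\lambda|=1$ we have, uniformly on compact subsets of $\bbC\setminus\{\lambda\}$ as $N\to\infty$,
\begin{equation}\label{eq:particular}
\max_{0\leq t\leq T}|X_t^\lambda|=O(N^{-1}),\qquad X_0^\lambda=O(N^{-m-1}).
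\end{equation}
Put $\tilde P_t=X_t^1$ and $\tilde\Delta_t=\frac12(X_t^a+X_t^{\bar a})$. Take $h_1=\tilde P_0$ and $h_2=\tilde\Delta_0$, so that $\delta=O(N^{-m-1})$. Then
\[
P_t=\tilde P_t+(\rho z)^t(P_0-\tilde P_0),\qquad\Delta_t=\tilde\Delta_t+(\rho z)^t(\Delta_0-\tilde\Delta_0).
\]
Since $1\notin Q_m$ and $a,\bar a\notin H$, the first summands are $O(1/N)$ in the seminorms of \eqref{eq:test}. The second summands are $O(1/N)$ on $Q_m''$ and on $H\cap Q_m''$, respectively. Indeed, $\norm{(\rho z)^t}_{Q_m'',m}=O(N^m)$, and the other factor is $O(N^{-m-1})$ by \eqref{eq:particular} and the bound on $V_0$. On $Q_m'$ the second summands become arbitrarily small if $\eta$ is chosen after $N$. This proves \eqref{eq:test} for large $N$.

Finally, solving \eqref{eq:resonance} at $z=a$ gives
\[
\real\bigl(a^{-T}\Delta_T(a)\bigr)=O(N^{-m-1})+\sum_{t<T}\rho^{T-1-t}b_tc_t^2.
\]
For $T-N\leq t<T$ and $N\geq2$ we have $\rho^{T-1-t}\geq\frac14$ and $Nb_t\geq1-\frac{mN}{T-m}\geq\frac13$. The sum of $c_t^2$ over these $t$ is at least $N/2-O(1)$. Hence $|\Delta_T(a)|\geq\frac1{24}-o(1)$.
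\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S$ satisfy (S1) and (S2). Write $S=\bigcap_iS_i$, where $S_i$ is an increasing union of polynomially convex compact sets $F$ containing $0$. Replacing each $F$ by $F\cap F^*$, we may assume that they are symmetric. Lemma~\ref{lem:separate} in the appendix provides, for $1\leq n\leq m$, disjoint compact sets $H^i_{n,m},L^i_{n,m}\subseteq Q_m$ such that
\begin{itemize}
\item $H^i_{n,m}$ is symmetric and polynomially convex;
\item each point of $Q\cap S_i$ lies in $\bigcap_{n\leq m}H^i_{n,m}$ for all large $m$;
\item each point of $Q\setminus S_i$ lies in $L^i_{n,m}$ for infinitely many pairs $(n,m)$.
\end{itemize}
By Proposition~\ref{prop:tests}, compactness and concatenation, there is a program $\Pi^i_{n,m}$ with leak at most $1/m$ that satisfies \eqref{eq:test} for $H=H^i_{n,m}$ and has, for each $a\in L^i_{n,m}$, a term with $|\Delta(a)|>1/30$.

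The coefficients in a program may have sum less than $1$. To turn it into steps of \eqref{eq:M}, we put the missing weight on a convex combination $g$ of earlier iterates. Each term then becomes an iterate with value
\begin{equation}\label{eq:value}
P(A)\frac{u+v}2+\Delta(A)\frac{u-v}2+G(A)g,
\end{equation}
where the polynomial $G$ depends only on the program and the term.

We need $g$ to become small. By Lemma~\ref{lem:runge} choose $q\in\calP$ close to $-(z+z^2)/2$ on $Q_m'$ with $q(1)$ small, and put $R_m=(1-q(1))(z+z^2)/2+q$. Then $R_m\in\calP$, $R_m(1)=1$ and $|R_m|<1$ on $Q_m'$. On $Q_m''$ we have $|R_m|<1$ as well, because $|1+z|<2$ there. Hence $\norm{R_m^j}_{Q_m,m}\to0$ as $j\to\infty$. Let $M_m\geq1$ be a bound for the seminorm $\norm\cdot_{Q_m,m}$ of all $z^eR_m^j$ with $1\leq e\leq\deg R_m$ and $j\geq0$, and of all polynomials $G$ belonging to the programs $\Pi^i_{n,m}$ with $i,n\leq m$. Choose $N_m\geq1$ with
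\begin{equation}\label{eq:damping}
\norm{R_m^{N_m}}_{Q_m,m}\leq\frac1{mM_{m+1}}.
\end{equation}

The weights are now defined in stages. Put $g_1=y_0$. Stage $m$ consists of the following steps.
\begin{enumerate}[1.]
\item Produce the iterate $Ag_m$ twice. Call these two iterates $u_m$ and $v_m$.
\item For all $i,n\leq m$ run $\Pi^i_{n,m}$ with inputs $u_i,v_i$ and with $g=g_m$.
\item Form $g_{m+1}=R_m(A)^{N_m}g_m$ by $N_m$ applications of (P2).
\end{enumerate}
Since $R_m(1)=1$ and $R_m(0)=0$, the vector $g_{m+1}$ is a convex combination of iterates from step~3. Every iterate other than the $u_i,v_i$ is used only finitely often, and the $u_i,v_i$ have weight at most $1/m$ in stage $m$. So the weights are regular.

Let $\sigma(A)\subseteq S$. By Proposition~\ref{prop:necessary}(c) and the spectral decomposition of $A$ we may assume $\sigma(A)\subseteq S\cap Q$. Consider a solution started no later than the end of stage $m_0$. For large $m$, \eqref{eq:calculus} and \eqref{eq:damping} give
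\[
M_{m+1}\norm{g_{m+1}}\leq\frac{C_A}m\norm{g_m}.
\]
Hence $M_m\norm{g_m}\to0$. So the iterates from steps 1 and 3 tend to zero, and so does the last summand in \eqref{eq:value}. In particular the $u_i$ and $v_i$ are bounded, and the first summand in \eqref{eq:value} is $O(1/m)$ by \eqref{eq:test}. The second summand vanishes for $i>m_0$, because then $u_i=v_i$. For the finitely many $i\leq m_0$ we have $\sigma(A)\subseteq H^i_{n,m}$ for all $n\leq m$ once $m$ is large, so that this summand is $O(1/m)$ too. Thus $A$ is stable.

Now let $a\notin S$. If $a\in[1,\infty)$, it is unstable. Otherwise $a\in Q\setminus S_i$ for some $i$. Start at the time of $v_i$, with $u_i=1$, $v_i=-1$ and all earlier values zero. Then $g_m=0$ for all $m\geq i$, and the iterates produced by $\Pi^i_{n,m}$ are the numbers $\Delta(a)$. Infinitely many of them exceed $1/30$ in modulus, so $a$ is unstable. By Proposition~\ref{prop:necessary}(a), the weights are spectral with stability set $S$.
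\end{proof}

\section{Moving Averages with Thin Range}\label{sec:thin}

N\"orlund weights cannot single out individual iterates, so they require a different construction. For a finite window with weights given by the coefficients of $\varphi\in\calP$, $\varphi(1)=1$, a number $a\neq0$ is stable exactly when $1/a\notin\varphi(\overline\bbD)$. In this section we build windows for which $\varphi(\overline\bbD)$ contains a given point and is otherwise thin.

\begin{defn}
A \emph{kernel family} consists of polynomials $\varphi_L\in\calP$ with $\varphi_L(1)=1$, indexed by infinitely many $L\in\bbN$, for which there are $c,C>0$ with the following property. The coefficient of $z^j$ in $\varphi_L$ is at most $C/L$, equals $c/L$ for $L\leq j<2L$, and vanishes unless $L\leq j\leq CL$. The family is
\begin{enumerate}[(a)]
\item \emph{stable on} a compact set $K$ if $|1-a\varphi_L(z)|$ has a positive lower bound over all $L$, $a\in K$ and $z\in\overline\bbD$;
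\item \emph{unstable on} a compact set $U$ if there is $\eps>0$ such that $1-a\psi$ has a zero in $\bbD$ whenever $a\in U$ and the polynomial $\psi$ is within $\eps$ of some $\varphi_L$ on $\overline\bbD$.
\end{enumerate}
\end{defn}

\begin{prop}[Kernels with thin range]\label{prop:thin}
Let $0<r<1$. There are compact sets $\Gamma_n(\xi)$, for $n\in\bbN$ and $0<|\xi|\leq r$, with the following properties.
\begin{enumerate}[(a)]
\item $\Gamma_n(\xi)\subseteq B_{|\xi|}(0)\cup\{\xi,\bar\xi\}$.
\item For $x\neq0$ and $\eps>0$ there is $n_0$ such that $\dist(x,\Gamma_n(\xi))\geq2n^{-3}$ whenever $n\geq n_0$ and $\dist(x,\{\xi,\bar\xi\})\geq\eps$.
\item For all $n$, $\xi$ and $0<\eta\leq1$ there is a kernel family that is unstable on a compact neighborhood of $1/\xi$ and stable on the compact set
\[
K(n,\xi,\eta)=\{0\}\cup\bigl\{a : 0<|a|\leq n,\ \dist(1/a,[0,1]\cup\Gamma_n(\xi))\geq2\eta\bigr\}.
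\]
\end{enumerate}
\end{prop}
\begin{proof}
Choose $J\in\bbN$ with $r'=J/(J+1)>r$, and $\delta>0$ with $r/r'+13\delta\leq1$. Given $n$ and $\xi$, put $\xi_{n+1}=e^{-\iu/n}\xi$. For $0\leq j\leq n$ choose
\[
\xi_j\in2^{-j}\delta(\bbZ+\iu\bbZ)\quad\text{with}\quad|\xi_j|<|\xi|,\quad|\xi_j-\xi_{n+1}|\leq2^{1-j}\delta,
\]
by rounding the nonzero coordinates of $\xi_{n+1}$ strictly towards zero. The polygon with vertices $e^{\iu/n}\xi_0,\dots,e^{\iu/n}\xi_{n+1}$ ends at $\xi$ and has length $\ell\leq6\delta$. Write $\xi_0=t_0r'e^{\iu\theta}$ with $t_0\geq0$, taking $\theta=0$ if $\xi_0=0$, and put
\[
\kappa_\nu=\Bigl(1-\frac{|\nu|}{J+1}\Bigr)e^{\iu\nu(\theta+1/n)},\qquad|\nu|\leq J.
\]
Let $\Gamma_n(\xi)$ be the union of the polygon, its mirror image, and the segments $[0,t_0\kappa_\nu]$ with $\nu\neq0$. Property (a) is clear.

For (b) choose $j_0$ with $2^{1-j_0}\delta\leq\eps/2$ and let $n\geq j_0$. From its vertex of index $j_0$ onwards the polygon stays within $\eps/2$ of $\xi$. Apart from this part and its mirror image, $\Gamma_n(\xi)$ consists of segments $e^{\iu\nu/n}I$ with $1\leq|\nu|\leq J$, where $I$ belongs to a finite list that is independent of $n$ and $\xi$. For fixed $I$ we have $\dist(x,e^{\iu\alpha}I)\geq c\alpha^2$ for some $c>0$ and all small $\alpha$. Indeed, the signed distance of $e^{-\iu\alpha}x$ from a line containing $I$ has the form $|x|\cos(\alpha-\alpha_0)+\text{const}$, and so vanishes to order at most two. This proves (b).

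For (c) we consider nonnegative trigonometric polynomials $f(\vartheta)=\sum_{|\nu|\leq J}c_\nu e^{\iu\nu\vartheta}$ with $c_0=1$. They satisfy $|c_\nu|\leq1$. We let $f$ depend on a parameter $t\in[0,1]$ in a piecewise constant way:
\begin{itemize}
\item first $f=1$, on an interval of length $1-t_0-2\ell\geq\delta$;
\item then the shifted Fej\'er kernel with $c_\nu=\kappa_\nu$, on an interval of length $t_0$;
\item then, for each successive edge of the polygon with direction $e^{\iu\beta}$, the function $1+\cos(\vartheta+\beta)$, on an interval of twice the length of that edge.
\end{itemize}
The curves $t\mapsto\int_0^tc_\nu$ stay in $[0,1]\cup\Gamma_n(\xi)$, and the curve with $\nu=1$ ends at $\xi$. Lengthen the last interval slightly at the expense of the first, and subdivide. This gives pieces of lengths $0<p_i\leq\eta/10$ with sum $1$, and polynomials $f_1=1,f_2,\dots,f_N$ with coefficients $c_{i,\nu}$. We can arrange that all partial sums $\gamma_{k,\nu}=\sum_{i\leq k}p_ic_{i,\nu}$ lie within $\eta/10$ of $[0,1]\cup\Gamma_n(\xi)$, and that
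\begin{equation}\label{eq:midpoint}
\xi=\gamma_{N-1,1}+\tfrac12p_Nc_{N,1},\qquad c_{N,1}\neq0.
\end{equation}

Let $\omega=e^{2\pi\iu/(2J+1)}$, let $\tau\geq2$ be an integer, let $L$ be a multiple of $2J+1$, and put $L_i=\tau^{i-1}L$. With the delayed moving average $\Phi_L(z)=\frac1L\sum_{j=L}^{2L-1}z^j$ define
\[
\varphi_L(z)=\sum_{i=1}^N\frac{p_i}{L_i}\sum_{j=L_i}^{2L_i-1}f_i\Bigl(\frac{2\pi j}{2J+1}\Bigr)z^j=\sum_{|\nu|\leq J}\sum_{i=1}^Np_ic_{i,\nu}\Phi_{L_i}(\omega^\nu z).
\]
For fixed $\tau$ this is a kernel family. On $\overline\bbD$ we have
\begin{equation}\label{eq:Phi}
|1-\Phi_L(z)|\leq2L|1-z|,\qquad|\Phi_L(z)|\leq\frac2{L|1-z|}.
\end{equation}
Given $z\in\overline\bbD$, let $\nu$ minimize $|1-\omega^\nu z|$. The other indices contribute $O(1/L)$ to $\varphi_L(z)$. Let $k$ be the number of $i$ with $L_i|1-\omega^\nu z|\leq1$. Summing \eqref{eq:Phi} as two geometric series gives
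\[
|\varphi_L(z)-\gamma_{k,\nu}|\leq8\max_ip_i+O(1/L).
\]
So for large $L$ the set $\varphi_L(\overline\bbD)$ lies within $\eta$ of $[0,1]\cup\Gamma_n(\xi)$. For $a\in K(n,\xi,\eta)$ this gives $|1-a\varphi_L|\geq\max(1-|a|,\eta|a|)$, which is the required stability.

For instability put $z(s)=\omega^{-1}e^{-s/L_N}$, which lies in $\bbD$ for $\real s>0$. By \eqref{eq:midpoint} and \eqref{eq:Phi}, locally uniformly in this half-plane,
\[
\varphi_L(z(s))=\xi+F(s)+O(1/\tau+1/L),\qquad F(s)=p_Nc_{N,1}\Bigl(\int_1^2e^{-st}dt-\frac12\Bigr).
\]
The nonconstant function $F$ has a zero $s_0>0$. On a small circle about $s_0$ we have $|F|\geq4\eps$ for some $\eps>0$. Fix $\tau$ large and discard small $L$, so that the error term is at most $\eps$ on this circle. By Rouch\'e's theorem, every polynomial within $\eps$ of $\varphi_L$ on $\overline\bbD$ takes all values in $B_\eps(\xi)$ on $\bbD$.
\end{proof}

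\section{Regions of Stability for N\"orlund Weights}\label{sec:norlund}

We now join a sequence of kernel families into one N\"orlund sequence. Each new kernel is placed at much larger lags, and given much more mass, than all earlier ones. It enters \eqref{eq:N} only gradually, and we have to control the solutions during this transition.

\begin{prop}[Joining kernels]\label{prop:join}
For each $n\in\bbN$ let a kernel family be given that is stable on $K_n$ and unstable on $U_n$. There are N\"orlund weights with $w_1=1$ such that
\begin{enumerate}[(a)]
\item a number $a$ is unstable if $a\in U_n$ for infinitely many $n$;
\item a matrix $A$ is stable if $\sigma(A)\subseteq K_n$ for all large $n$.
\end{enumerate}
They can be chosen so that $w_1,\dots,w_n$ depend only on the first $n$ families and sets.
\end{prop}
\begin{proof}
We construct finitely supported weights in stages, starting from $(1,0,0,\dots)$. Let $D_n$ be the largest lag in use after stage $n$. A common factor in the weights does not affect \eqref{eq:N}, so during stage $n$ we normalize the old weights to have sum $n$.

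Take a large index $L=L_n>\max(n,D_{n-1})$ of the $n$-th family and add the coefficients of $(L/c)\varphi_L$ to the weights. In particular $w_j=1$ for $L\leq j<2L$. The normalized generating polynomial of all weights is within $O(1/L)$ of $\varphi_L$ on $\overline\bbD$. Hence for large $L$ we can apply Lemma~\ref{lem:excite} to $U_n$. It adds further weights of sum at most $1$, with $D_n=O(L)$, so that for each $a\in U_n$ one of the two solutions started at time $1$ with $(1,0)$ or $(0,1)$ is unbounded. By compactness there is $T_n$ such that, for each $a\in U_n$, one of them exceeds $1$ in modulus at some time in $[D_n,T_n]$. We require $L_{n+1}>T_n$. Later stages do not change solutions before time $L_{n+1}$, so (a) follows.

Let $\psi=\sum\psi_jz^j$ be the normalized generating polynomial after stage $n$. It is still within $O(1/L)$ of $\varphi_L$. For large $L$, therefore, $|1-a\psi|$ has a positive lower bound on $K_n\times\overline\bbD$ that is independent of $L$. We also take $L_n\geq2(n+1)(n+2)$, and so large that the lags below $L_n$ carry at most the fraction $1/(2n+4)$ of the mass. At stage $n\geq2$ the old weights then satisfy
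\begin{equation}\label{eq:old}
\sum_{j\leq\min(t,D_{n-1})}w_j\leq\frac{n+t+1}{2(n+1)}\qquad(t\geq0),
\end{equation}
as one sees by treating $t<L_{n-1}$ and $t\geq L_{n-1}$ separately.

For a sequence $y$ and $h\geq0$ define the seminorm
\[
\mu_h(y)=\sup_{t\geq0}\frac1{h+t+1}\sum_{k\leq t}\norm{y_k}.
\]
Let $n\geq2$. Let $A$ be a Jordan block of size at most $n$ with eigenvalue $a\in K_{n-1}\cap K_n$, $|a|\leq n$, so that $\norm A\leq n+1$. Fix initial values of norm at most $1$ at a time $k_0\leq n$. Let $\hat y$ and $y$ be the solutions for the weights before and after stage $n$. We claim that for large $L$, uniformly in these data,
\begin{equation}\label{eq:claim}
\sup_{k\geq L}\norm{y_k}\leq2\norm A\mu_n(\hat y)+2^{-n},\qquad\mu_0(y-\hat y)\leq2^{-n}.
\end{equation}
This is our last requirement on $L_n$. In the proof of the claim $n$ is fixed and $L\to\infty$. Since $a\in K_{n-1}$ and the data range over a compact set, $\hat y$ decays exponentially, uniformly in the data. Also $y_k=\hat y_k$ for $k<L$.

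For $0\leq t<L$, equation \eqref{eq:N} reads
\begin{equation}\label{eq:ramp}
(n+t+1)y_{L+t}=A\sum_{k\leq t}\hat y_k+A\sum_{j\leq D_{n-1}}w_jy_{L+t-j}.
\end{equation}
Put $M=\max_{0\leq t<L}\norm{y_{L+t}}$. The summands with $j>t$ involve only $\hat y_k$ with $k\geq L-D_{n-1}$, and are $o(1)$. By \eqref{eq:old} we get $M\leq\norm A\mu_n(\hat y)+M/2+o(1)$, that is,
\begin{equation}\label{eq:rampbound}
M\leq2\norm A\mu_n(\hat y)+o(1).
\end{equation}
So the right side of \eqref{eq:ramp} is $O(1)$, and $\sum_{k<2L}\norm{y_k}=O(\log L)$.

For $k\geq2L$ we have $W_k\geq L$, and all weights are $O(1)$. Hence $\norm{y_k}\leq O(1/L)\sum_{i<k}\norm{y_i}$. Since $D_n=O(L)$, the discrete Gronwall inequality gives
\[
\sum_{k<D_n}\norm{y_k}=O(\log L),\qquad\max_{2L\leq k<D_n}\norm{y_k}=O(L^{-1}\log L).
\]

For $k\geq D_n$ the recursion is autonomous. As formal power series,
\[
(I-\psi(z)A)\sum_{k\geq D_n}y_kz^k=\sum_{D_n\leq k<2D_n}\Bigl(A\sum_{i<D_n}\psi_{k-i}y_i\Bigr)z^k.
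\]
Since $\psi_j=O(1/L)$, the coefficients on the right have $\ell^2$ norm $O(L^{-1/2}\log L)$. The function $(I-\psi A)^{-1}$ is holomorphic and bounded on $\overline\bbD$, uniformly in $L$. By Parseval's identity, $\sup_{k\geq D_n}\norm{y_k}=o(1)$.

We have shown $\sup_{k\geq2L}\norm{y_k}=o(1)$. With \eqref{eq:rampbound} this proves the first part of \eqref{eq:claim}. The second part follows because $y-\hat y$ vanishes before time $L$ and
\[
\sum_{k\leq t}\norm{y_k-\hat y_k}\leq O(\log L)+(t+1)\,o(1)\qquad(t\geq L).
\]

To prove (b) it suffices to consider one Jordan block and fixed initial values of norm at most $1$. Let $y^{(n)}$ be the solution for the weights after stage $n$. The estimates \eqref{eq:claim} apply at all stages $n\geq n_0$, for some $n_0$. For $n>n_1\geq n_0$ they give
\[
\mu_n(y^{(n-1)})\leq\frac1n\sum_{k\geq0}\norm{y^{(n_1)}_k}+2^{-n_1}.
\]
The series converges, so $\mu_n(y^{(n-1)})\to0$. The solution for the final weights agrees with $y^{(n)}$ on $[L_n,L_{n+1})$, and hence tends to zero by \eqref{eq:claim}.

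Stage $n$ uses only the first $n$ families and sets. Fixing a rule for all choices gives the last assertion.
\end{proof}

\begin{thm}[Regions for N\"orlund weights]\label{thm:norlund}
Let $S$ be open and symmetric, and suppose that for some $R>1$
\[
B_R(0)\setminus[1,\infty)\subseteq S\subseteq\bbC\setminus[1,\infty).
\]
Then there are N\"orlund weights for which a square matrix $A$ is stable if and only if $\sigma(A)\subseteq S$.
\end{thm}
\begin{proof}
Let $r=1/R$ and $U=\{a\notin S : |a|\geq R\}$. For each $n$ apply Proposition~\ref{prop:thin}(c) with $\eta=n^{-3}$ and $1/\xi\in U$. Choose finitely many of these families whose sets of instability cover the nonempty compact set $U\cap\overline{B_{R+n}(0)}$. List them in the order of increasing $n$ and apply Proposition~\ref{prop:join}.

Every point of $U$ is covered infinitely often. So every point of $\bbC\setminus S=U\cup[1,\infty)$ is unstable. If $a\in S\setminus\{0\}$, then $1/a$ has positive distance from $[0,1]$ and from the symmetric set $\{1/b : b\in U\}$. By Proposition~\ref{prop:thin}(b), $a$ lies in all but finitely many of the listed sets $K(n,\xi,n^{-3})$. The same holds for $a=0$. Proposition~\ref{prop:join}(b) and Proposition~\ref{prop:necessary}(a) complete the proof.
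\end{proof}

\section{Recognizing Weights with an Open Region}\label{sec:borel}

We give the Mann weights, and the N\"orlund weights with $w_1=1$, the topology of coordinatewise convergence. Regularity, monotonicity, regular variation and the divergence of a series of weights are all Borel conditions.

A \emph{tree} is a nonempty set of finite sequences in $\bbN$ that is closed under taking initial segments. It is \emph{well-founded} if it has no infinite branch. In the product topology, the well-founded trees form a complete coanalytic subset of the space of trees. In particular this set is not Borel \cite[Section 27.A]{Kec95}.

\begin{thm}[There is no Borel criterion]\label{thm:borel}
There is a continuous map $T\mapsto w^T$ from trees to N\"orlund weights with the following properties.
\begin{enumerate}[(a)]
\item If $T$ is well-founded, then $w^T$ has the open region of stability $\bbC\setminus[1,\infty)$.
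\item If $T$ is not well-founded, then the stability set of $w^T$ is not open.
\end{enumerate}
Consequently, neither the N\"orlund weights nor the Mann weights that have an open region of stability form a Borel set.
\end{thm}
\begin{proof}
For each nonempty finite sequence $s$ choose a nondegenerate closed arc $I_s$ and an open arc $O_s\supseteq I_s$ in the open upper half of the circle $|x|=\frac12$. We require that the arcs $O_s$ belonging to sequences of the same length are disjoint, and that $O_{s'}\subseteq I_s$ if $s'$ properly extends $s$. We also require that, as $j\to\infty$, the arcs $O_{(j)}$ shrink to a nonreal point $x_*$ that lies in none of them. Enumerate the nonempty sequences as $s_1,s_2,\dots$.

For each $n$ and $\xi\in I_{s_n}$ apply Proposition~\ref{prop:thin} with $r=\frac12$. By part (a) we can choose $\eta\leq n^{-3}$ so that all points of the circle outside $O_{s_n}\cup O_{s_n}^*$ have distance at least $2\eta$ from $\Gamma_n(\xi)$. Fix finitely many of the resulting families whose sets of instability cover $\{1/x : x\in I_{s_n}\}$.

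Given $T$, call $n$ \emph{active} if $s_n$ with its first entry deleted belongs to $T$. Infinitely many $n$ are active, since $T$ contains the empty sequence. List the families with active $n$ in order, and let $w^T$ be given by Proposition~\ref{prop:join}. Each weight depends on finitely many coordinates of $T$, so the map is continuous.

Suppose that $x\notin[0,1]$ lies in $O_{s_n}\cup O_{s_n}^*$ for only finitely many active $n$. Then $1/x$ lies in all but finitely many of the listed sets $K(n,\xi,\eta)$. For $|x|=\frac12$ this follows from the choice of $\eta$, and otherwise from Proposition~\ref{prop:thin}(b).

For fixed $x$, the sequences $s$ with $x\in O_s\cup O_s^*$ form a chain. If $T$ is well-founded, the preceding paragraph therefore applies to every $x\notin[0,1]$. This proves (a).

If $T$ has an infinite branch $(b_1,b_2,\dots)$, choose $x_j\in\bigcap_kI_{(j,b_1,\dots,b_k)}$ for each $j$. Then $1/x_j$ is unstable by Proposition~\ref{prop:join}(a). These points converge to $1/x_*$, which is stable. This proves (b).

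The last assertion follows because Mann weights depend continuously on N\"orlund weights, and preimages of Borel sets under continuous maps are Borel.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For an open region of stability, averaging with nonnegative weights imposes only three constraints: the region is symmetric, it contains the unit disk, and it avoids $[1,\infty)$. The convexity found in \cite{EW26} is thus a property of the particular weights studied there. For N\"orlund weights, Theorem~\ref{thm:norlund} leaves open the case in which unstable points outside $[1,\infty)$ lie on the unit circle or accumulate at it.

\begin{quest}
Is every open set satisfying \textup{(S1)} the region of stability of N\"orlund weights?
\end{quest}

The weights in Theorems~\ref{thm:norlund} and~\ref{thm:borel} oscillate strongly. Geometric restrictions and usable criteria may still exist under assumptions on their shape.

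\begin{quest}
Which open regions of stability occur for nonincreasing N\"orlund weights? Is their existence a Borel property within this class?
\end{quest}

\begin{thebibliography}{DHKS15}
\bibitem[ALM17]{ALM17} B. Al-Shutnawi, H. Liu and D. Ma. On convergence sets of power series with holomorphic coefficients. arXiv:1707.04054, 2017.
\bibitem[BFBG18]{BFBG18} G. Belgioioso, F. Fabiani, F. Blanchini and S. Grammatico. On the convergence of discrete-time linear systems: A linear time-varying Mann iteration converges iff the operator is strictly pseudocontractive. arXiv:1803.10469, 2018.
\bibitem[DHKS15]{DHKS15} D. Dmitrishin, P. Hagelstein, A. Khamitova and A. Stokolos. On the stability of cycles by delayed feedback control. arXiv:1501.04573, 2015.
\bibitem[Dot70]{Dot70} W. G. Dotson. On the Mann iterative process. \emph{Trans. Amer. Math. Soc.} 149 (1970), 65--73.
\bibitem[EW26]{EW26} J. Epperlein and F. Wirth. Moving-average iteration of linear maps. arXiv:2609.21442, 2026.
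\bibitem[GKP94]{GKP94} R. L. Graham, D. E. Knuth and O. Patashnik. \emph{Concrete Mathematics}. 2nd ed. Addison-Wesley, 1994.
\bibitem[Kec95]{Kec95} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem[LT76]{LT76} W. Luh and R. Trautner. Summierbarkeit der geometrischen Reihe auf vorgeschriebenen Mengen. \emph{Manuscripta Math.} 18 (1976), 317--326.
\bibitem[Man53]{Man53} W. R. Mann. Mean value methods in iteration. \emph{Proc. Amer. Math. Soc.} 4 (1953), 506--510.
\bibitem[NW98]{NW98} R. D. Nussbaum and B. Walsh. Approximation by polynomials with nonnegative coefficients and the spectral theory of positive operators. \emph{Trans. Amer. Math. Soc.} 350 (1998), 2367--2391.
\bibitem[OG69]{OG69} C. Outlaw and C. W. Groetsch. Averaging iteration in a Banach space. \emph{Bull. Amer. Math. Soc.} 75 (1969), 430--432.
\end{thebibliography}

\appendix

\section{Auxiliary Results}\label{sec:aux}

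The first lemma was used in the proof of Theorem~\ref{thm:main}. It adapts the construction in the proof of \cite[Theorem 3.13]{ALM17}.

\begin{lem}\label{lem:separate}
Let $F_1\subseteq F_2\subseteq\cdots$ be nonempty symmetric polynomially convex compact sets with union $F$. For $1\leq n\leq m$ there are disjoint compact sets $H_{n,m},L_{n,m}\subseteq Q_m$, with $H_{n,m}$ symmetric and polynomially convex, such that
\begin{enumerate}[(a)]
\item each point of $Q\cap F$ lies in $\bigcap_{n\leq m}H_{n,m}$ for all large $m$;
\item each point of $Q\setminus F$ lies in $L_{n,m}$ for infinitely many pairs $(n,m)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $d_n=\dist(\cdot,F_n)$, and let $G_{n,m}\subseteq F_m$ be the hull of $F_n\cup\{z\in F_m : d_n(z)\geq2/m\}$. Put $H_{n,m}=G_{n,m}\cap Q_m$ and
\begin{align*}
L_{n,n}&=\{z\in Q_n : d_n(z)\geq\tfrac1{n+1}\},\\
L_{n,m}&=\{z\in Q_m : \tfrac1{m+1}\leq d_n(z)\leq\tfrac1m\}\setminus G_{n,m}\qquad(m>n).
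\end{align*}
The last set is compact, because on the boundary of $G_{n,m}$ we have $d_n=0$ or $d_n\geq2/m$. Disjointness is clear, as $G_{n,n}=F_n$.

Let $a\in Q\cap F$ and let $n_0$ be minimal with $a\in F_{n_0}$. For $n\geq n_0$ we have $a\in G_{n,m}$ for all $m\geq n$. For each of the finitely many $n<n_0$ we have $d_n(a)>0$, so $a\in G_{n,m}$ for large $m$. This proves (a). If $a\in Q_n\setminus F$, then $d_n(a)>0$ and $a$ lies in no $G_{n,m}$. So $a\in L_{n,m}$ for some $m\geq n$, which proves (b).
\end{proof}

The second lemma was used in Proposition~\ref{prop:join}. An unstable mode of a finite window need not be present in a solution that was started before the window had filled up. The lemma removes this possibility for all $a\in U$ at once.

\begin{lem}\label{lem:excite}
Let $D\geq2$ and $w_1,\dots,w_D\geq0$ with $w_1,w_D>0$. Let $U\subseteq\bbC$ be compact, and suppose that $W_D-a\sum_{j\leq D}w_jz^j$ has a zero in $\bbD$ for each $a\in U$. Then there are arbitrarily small $w_{D+1},\dots,w_{2D+2}>0$ with the following property. If $w_j=0$ for $j>2D+2$ and $a\in U$, then at least one of the solutions $y^0,y^1$ of \eqref{eq:N} started at time $1$ with $(1,0)$ and $(0,1)$ is unbounded.
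\end{lem}
\begin{proof}
Regard $\beta=(w_{D+1},\dots,w_{2D+2})\in\bbC^{D+2}$ as a variable, subject to $W_k\neq0$ for all $k\geq1$. Put $W=W_{2D+2}$ and $\chi=W-a\sum_jw_jz^j$. For a solution $y$ started at time $1$, equation \eqref{eq:N} gives the identity of formal power series
\[
\chi\sum_{k\geq0}y_kz^k=Wy_0+(Wy_1-aw_1y_0)z+\sum_{k=2}^{2D+1}(W-W_k)y_kz^k.
\]
Denote the right side for $y^0$ and $y^1$ by $E^0$ and $E^1$. These are rational functions of $(z,a,\beta)$. If both solutions are bounded, then $E^0$ and $E^1$ vanish at every zero of $\chi$ in $\bbD$.

We claim that the Jacobian of $(\chi,E^0,E^1)$ has rank three at every point $(z,a,0)$ with $z,a\notin\{0,1\}$. At $\beta=0$ we have, for $D<m\leq2D+2$,
\[
\frac{\partial\chi}{\partial w_m}=1-az^m,\qquad\frac{\partial E^i}{\partial w_m}=\sum_{k<m}y^i_kz^k.
\]
A linear relation between the rows thus gives $\lambda\in\bbC$ and a combination $y=\lambda_0y^0+\lambda_1y^1$ with $\lambda(1-az^m)+\sum_{k<m}y_kz^k=0$ for these $m$. Subtracting consecutive equations yields
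\[
y_m=-\lambda a(1-z)\qquad(D<m\leq2D+1).
\]
By \eqref{eq:N} with $k=2D+1$, this constant equals $a$ times itself. So it is zero, and $\lambda=0$. Since $w_D>0$, the equations \eqref{eq:N} for $k=2D,\dots,D$ now give $y_D=\dots=y_0=0$. Hence $\lambda_0=\lambda_1=0$, which proves the claim.

Let $Z\subseteq\bbC^{D+4}$ be the set of points where $\chi=E^0=E^1=0$ and the Jacobian has rank three. It is a locally closed algebraic set of dimension at most $D+1$. Its projection to the $\beta$-space $\bbC^{D+2}$ therefore lies in a proper algebraic subset. Choose $\beta_j\to0$ with positive entries outside this subset.

Suppose that for infinitely many $j$ there is $a_j\in U$ for which both solutions with parameter $\beta_j$ are bounded. Along a subsequence, $a_j\to a\in U$. Let $z\in\bbD$ be a zero of $\chi(\cdot,a,0)$. Then $z\neq0$ and $|a|>1$. By Hurwitz's theorem there are zeros $z_j\to z$ of $\chi(\cdot,a_j,\beta_j)$. By the claim, the Jacobian has rank three at $(z_j,a_j,\beta_j)$ for large $j$. So this point lies in $Z$, contrary to the choice of $\beta_j$.
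\end{proof}

\end{document}
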